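# Worst-Case Error of Hyperbolic Ordinal Embedding for Approximately Hierarchical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

All distance comparisons of a tree can be preserved in the hyperbolic plane. Real hierarchical data, however, are only close to trees, and this guarantee tells us neither the error for such data nor the benefit of a higher dimension. We answer both questions in the worst case, for $N$ objects forming a $\delta$-hyperbolic metric space and for comparisons whose two distances differ by more than a gap $g$.

For fixed $D\ge2$ and $N\to\infty$, the classification loss of the best embedding in $D$-dimensional hyperbolic space drops from $1/2-o(1)$ to $o(1)$ at the threshold $g/\delta=2\log_2\ln N$. With $q=\max\{2,D-1\}$, the loss is $2^{-(q+o(1))g/(2\delta)}$ in the range $\ln\ln N\ll g/\delta\le(\log_2N)/(3q)$. For $D\le\exp\sqrt{\ln N}$, the smallest gap that guarantees zero loss is $\Theta(\delta(\ln N/D+\ln\ln N))$. The upper bounds hold for quadruplet data and the lower bounds already hold for triplet data. The planar case rests on a new randomized form of Gromov's tree approximation, whose tail exponent is optimal.

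**Keywords:** Ordinal Embedding, Hyperbolic Space, Gromov Hyperbolicity, Error Exponent

## 1. Introduction

Ordinal embedding represents objects $1,\dots,N$ with an underlying dissimilarity $d$ by points $x_1,\dots,x_N$ of a metric space $\mathbb X$. The goal is that

$$d(i,j)<d(k,l)\ \Rightarrow\ d_{\mathbb X}(x_i,x_j)<d_{\mathbb X}(x_k,x_l)\tag{1}$$

holds for as many of the given comparisons as possible. Comparisons with $i=k$ are called triplets.

Suzuki et al. (2019) proposed hyperbolic ordinal embedding (HOE), in which $\mathbb X$ is the hyperbolic space $\mathbb H^D$. They proved that every tree satisfies (1) in $\mathbb H^2$, whereas every Euclidean space fails on some tree. Their motivation is broader than this theorem. It includes citation networks and other data that are not trees, and their experiments use $D=2,4,8,16$. A theorem on exact trees does not cover such data, and it cannot distinguish these dimensions.

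The standard measure of deviation from a tree is Gromov's hyperbolicity $\delta$. One might hope that HOE preserves every comparison whose two distances differ by a large constant multiple of $\delta$. We show that this is false, and we determine what holds instead.

Our contributions are the following.

- **Error exponent.** For fixed $D$ and gaps $g$ between $\omega(\delta\ln\ln N)$ and a small multiple of $\delta\ln N/D$, the worst-case loss decays exponentially in $g/(2\delta)$, with base-2 exponent exactly $\max\{2,D-1\}$. For $D\ge3$, this is the volume growth rate of $\mathbb H^D$. The spaces $\mathbb H^2$ and $\mathbb H^3$ have the same exponent.
- **Randomized tree approximation.** Up to an offset common to all pairs, every finite $\delta$-hyperbolic metric is approximated by a random tree whose error on a given pair reaches $t$ with probability at most $\mathrm{polylog}(N)\,2^{-t/\delta}$. Up to logarithmic factors, this is the square of the bound from the usual random hierarchical partitions.
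- **Two thresholds.** For fixed $D$, the worst-case loss tends to that of random guessing when $g\le2\delta\log_2\ln N-\omega(\delta)$, and the constant 2 is exact. For $D\le\exp\sqrt{\ln N}$, zero loss begins at $g=\Theta(\delta(\ln N/D+\ln\ln N))$.

## 2. Related Work

Sarkar (2011) embedded trees in $\mathbb H^2$ with arbitrarily small distortion, which underlies the guarantee of Suzuki et al. (2019). Later, Suzuki et al. (2021) bounded the excess risk of HOE over the best embedding of a given radius. Our subject is the loss of the best embedding itself.

Gromov (1987) approximated any $\delta$-hyperbolic metric on $N$ points by a tree with additive error $2\delta\log_2N+O(\delta)$. Hence $\mathbb H^2$ has zero loss above that gap. Bonk and Schramm (2000) embedded geodesic hyperbolic spaces of bounded growth in $\mathbb H^D$ with bounded additive error after scaling, where $D$ depends on the growth. Verbeek and Suri (2016) obtained constant additive error on most pairs for graphs of small quasi-cyclicity. We assume no growth bound and prescribe $D$. To our knowledge, matching bounds on the ordinal loss were not known in this setting.

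For general metrics in Euclidean space, Alon et al. (2008) bounded from below the ratio at which some comparison must be inverted, using graphs of large girth and sign patterns. Chatziafratis and Indyk (2023) treated triplets. Arvanitakis et al. (2026) showed that insufficient Euclidean dimension can reduce triplet accuracy to that of guessing. Theorem 8 adapts these ideas to hyperbolic data.

Theorem 4 combines the half-space construction of Bonk and Schramm with the embedding of Bourgain (1985), followed by a random projection as in Matoušek (1990). The main new arguments are those of Theorems 5 and 7, whose sources are credited in Remark 12.

## 3. Hyperbolic Geometry

**Notations** We write $[N]=\{1,\dots,N\}$ and assume $N\ge3$, $D\ge2$, $\delta>0$ and $g\ge0$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. We put

$$K:=2^{g/(2\delta)},\qquad q:=\max\{2,D-1\}.$$

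**Hyperbolic Space** The space $\mathbb H^D$ has curvature $-1$ and distance $d_{\mathbb H}$. In the half-space model $\mathbb R^{D-1}\times\mathbb R_{>0}$,

$$\cosh d_{\mathbb H}((z,y),(z',y'))=1+\frac{\|z-z'\|^2+(y-y')^2}{2yy'}.\tag{2}$$

In polar coordinates $(r,\omega)$ around any point, with $\omega$ a unit vector in $\mathbb R^D$,

$$\cosh d_{\mathbb H}((r,\omega),(r',\omega'))=\cosh(r-r')+\tfrac12\sinh r\,\sinh r'\,\|\omega-\omega'\|^2.\tag{3}$$

**Definition 1** *For a metric $d$, let $(u|v)_o:=\frac12(d(o,u)+d(o,v)-d(u,v))$. The metric is* $\delta$-hyperbolic *if $(u|w)_o\ge\min\{(u|v)_o,(v|w)_o\}-\delta$ for all $o,u,v,w$. Equivalently,*

$$d(u,w)+d(v,o)\le\max\{d(u,v)+d(w,o),\ d(v,w)+d(u,o)\}+2\delta.\tag{4}$$

Trees satisfy this condition with $\delta=0$.

## 4. Problem Settings

**Definition 2** *Ordinal data* with gap $g$ *for a metric $d$ on $[N]$ are a nonempty finite sequence $\mathcal S$ of comparisons $((i,j),(k,l))$ with $i\ne j$, $k\ne l$ and $d(k,l)-d(i,j)>g$. Repetitions are allowed. An embedding* violates *such a comparison if $d_{\mathbb H}(x_i,x_j)\ge d_{\mathbb H}(x_k,x_l)$. The classification loss $\mathcal L(\mathcal S;x)$ is the fraction of $\mathcal S$ that is violated.*

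This is the loss of Suzuki et al. (2019), with the closer pair written first. We abbreviate the triplet $((i,j),(i,l))$ to $(i;j,l)$.

**Definition 3 (Worst-Case Loss)** *We define*

$$\Lambda(N,D,g):=\sup_{d,\mathcal S}\ \min_{x_1,\dots,x_N\in\mathbb H^D}\mathcal L(\mathcal S;x),$$

*where $d$ ranges over $\delta$-hyperbolic metrics on $[N]$ and $\mathcal S$ over ordinal data with gap $g$ for $d$. Restricting $\mathcal S$ to triplets defines $\Lambda_{\rm tri}(N,D,g)$.*

We have $\Lambda_{\rm tri}\le\Lambda\le1/2$, because independent points drawn from a common density satisfy each comparison with probability $1/2$.

## 5. Gap vs. Dimension

All proofs are given in the Supplementary Materials below.

**Upper Bounds** The first bound improves with every additional dimension.

**Theorem 4** *We have $\Lambda(N,D,g)\le(C\ln N/K)^{D-1}$.*

For $D=2$, the exponent can be doubled by passing through a tree. We allow edges of length zero.

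**Theorem 5** *For every $\delta$-hyperbolic metric $d$ on $[N]$, there are a number $B$ and a random weighted tree $T$ containing $[N]$ with the following properties. For all $u\ne v$, we always have $d_T(u,v)\le d(u,v)+B$, and for all $t\ge0$,*

$$\Pr\big[d_T(u,v)\le d(u,v)+B-t\big]\le C(\ln N)^{11}\,2^{-t/\delta}.$$

**Corollary 6** *We have $\Lambda(N,2,g)\le C(\ln N)^{11}/K^2$.*

**Lower Bounds** The next theorem shows that the exponents of Theorem 4 for $D\ge3$, of Theorem 5 and of Corollary 6 are optimal.

**Theorem 7** *If $N\ge(CK)^{4q}$, then $\Lambda_{\rm tri}(N,D,g)\ge(c/K)^q$.*

The factor $\ln N$ in Theorem 4 is also necessary.

**Theorem 8** *Let $0<\varepsilon<1/2$. If $K\le c\ln N/\ln(D/\varepsilon)$, then $\Lambda_{\rm tri}(N,D,g)\ge1/2-\varepsilon$.*

**Consequences** Together, these bounds describe three regimes.

**Corollary 9** *The following hold for $\Lambda$ and also for $\Lambda_{\rm tri}$.*

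1. *Fix $D$ and let $N\to\infty$. If $g/\delta-2\log_2\ln N\to-\infty$, then $\Lambda\to1/2$. If $g/\delta-2\log_2\ln N\to+\infty$, then $\Lambda\to0$.*
2. *Fix $D$ and let $N\to\infty$. If $g/(\delta\ln\ln N)\to\infty$ and $g\le\delta(\log_2N)/(3q)$, then $\Lambda=2^{-(q+o(1))g/(2\delta)}$.*
3. *For large $N$ and $2\le D\le\exp\sqrt{\ln N}$, the infimum of the gaps with $\Lambda=0$ is $\Theta(\delta(\ln N/D+\ln\ln N))$, with universal constants.*

Under uniform sampling of triplets, the dependence on $N$ disappears.

**Corollary 10** *For every finite $\delta$-hyperbolic metric and every $g$, there is an embedding in $\mathbb H^D$ such that at most a fraction $(CD\ln(2K)/K)^{D-1}$ of all ordered triples of distinct objects both have gap $g$ and are violated.*

**Remark 11 (Hyperbolic vs. Euclidean)** In Euclidean space, the worst-case loss does not tend to zero as the gap grows. By Theorem 8 of Suzuki et al. (2019), a star whose size depends only on $D$ has triplet data that cannot be satisfied in $\mathbb R^D$. Lengthening its edges makes the gap arbitrarily large.

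**Remark 12 (Technical contribution of Theorems 5 and 7)** A random hierarchical partition occasionally separates two close objects at a high level. The bound of Fakcharoenphol et al. (2004) for this event leads only to the tail $O(\ln N)2^{-t/(2\delta)}$. We contract the tree edges of clusters near a high-level cut, so that separated neighbors stay close. We also perturb the cuts, so that the contractions affecting two objects behave almost independently. The underlying partitions come from Calinescu et al. (2005), and the short lists of record distances come from Cohen (1997).

Counting volume alone does not prove Theorem 7, because $\mathbb H^D$ has room for every tree. We instead view a subdivided expander from a point where its directions balance, an idea from geometric separators (Spielman and Teng, 2007). We attach the stars of Suzuki et al. (2019) to prevent the embedding from using a small, nearly flat region. This step gives the exponent $D-1$ rather than $D$.

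## 6. Conclusion

We have determined the worst-case error exponent of HOE on $\delta$-hyperbolic data in an intermediate range of gaps, the gap at which the loss leaves the level of guessing, and the order of the gap at which it vanishes. The results concern the best embedding. Our constructions use the underlying metric and place no limit on the radius. The exact logarithmic factors and the constant in Corollary 9(3) remain open.

## Supplementary Materials

### A. Preliminaries

By scaling $d$, we assume $\delta=\ln2$, so that $K=e^{g/2}$. We write $\lambda:=\ln N\ge1$. We use the following known results.

- **(F1)** (Frink, 1937) Let $\rho_0$ be symmetric, zero on the diagonal and positive elsewhere, with $\rho_0(u,w)\le2\max\{\rho_0(u,v),\rho_0(v,w)\}$. Then some metric $\rho$ satisfies $\rho\le\rho_0\le4\rho$.
- **(F2)** (Bourgain, 1985) Every metric $\rho$ on $[N]$ has a map $\varphi$ to Euclidean space with $\rho(u,v)/(C\lambda)\le\|\varphi_u-\varphi_v\|\le\rho(u,v)$. If a fraction $\varepsilon$ of the pairs may be excluded, $\lambda$ can be replaced by $\ln(2/\varepsilon)$ (Abraham et al., 2005).
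- **(F3)** (Bridson and Haefliger, 1999, Chapters II.1 and II.3) The Euclidean cone over a metric graph with no cycle shorter than $2\pi$ is CAT(0). Every CAT(0) metric satisfies Ptolemy's inequality $\rho(u,w)\rho(v,o)\le\rho(u,v)\rho(w,o)+\rho(v,w)\rho(u,o)$ (Foertsch et al., 2007).
- **(F4)** (Lubotzky et al., 1988) For every large $n'$, there is a 6-regular graph on $n\in[cn',n']$ vertices with girth at least $\frac14\ln n$ and second largest adjacency eigenvalue at most $2\sqrt5$.
- **(F5)** (Matoušek, 2002, Section 15.3) For every integer $\gamma\ge3$, some graph on $N$ vertices has no cycle shorter than $\gamma$ and at least $N^{1+1/\gamma}/9$ edges.
- **(F6)** (Warren, 1968; Matoušek, 2002, Section 6.2) For $S\ge n$, a list of $S$ quadratic polynomials in $n$ real variables has at most $(CS/n)^n$ sign patterns.

**Lemma 13** *For a $(\ln2)$-hyperbolic metric $d$ on $[N]$, there are numbers $t_u\ge0$, a metric $\rho$, and a function $\rho_0$ with $\rho\le\rho_0\le4\rho$, such that*

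$$d(u,v)=t_u+t_v+2\ln\rho_0(u,v)\qquad(u\ne v).\tag{5}$$

**Proof** Fix an object $o$. Put $t_u:=d(o,u)$ and $\rho_0(u,v):=e^{-(u|v)_o}$ for $u\ne v$. Definition 1 gives the hypothesis of (F1). ∎

**Lemma 14** *Let $G$ be a finite weighted graph with positive edge lengths and no cycle shorter than $2\pi$. Let $t_u$ be arbitrary real numbers. For large $B$,*

$$d(u,v):=B+t_u+t_v+2\ln\sin\frac{\min\{d_G(u,v),\pi\}}2\qquad(u\ne v)$$

*defines a $(\ln2)$-hyperbolic metric on its vertices.*

**Proof** We may connect $G$ by adding bridges of length $\pi$. The sine is half the distance between the corresponding points at radius 1 in the cone over $G$. By (F3), it satisfies Ptolemy's inequality. Bounding the sum in that inequality by twice its larger term gives (4) for distinct points. For large $B$, $d$ is positive and satisfies the triangle inequality, which gives (4) when points coincide. ∎

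### B. Proofs of Theorem 4 and Corollary 10

Take $t_u,\rho,\rho_0$ from Lemma 13 and $\varphi$ from (F2). Let $\mathbf G$ be a standard Gaussian matrix with $D-1$ rows. In the half-space model, put $x_u:=(\mathbf G\varphi_u,e^{-t_u-H})$. By (2), almost surely, as $H\to\infty$,

$$d_{\mathbb H}(x_u,x_v)-2H\ \to\ d'(u,v):=t_u+t_v+2\ln\|\mathbf G(\varphi_u-\varphi_v)\|.$$

For large $H$, the embedding therefore preserves every strict inequality between values of $d'$.

Consider a comparison $((i,j),(k,l))$ with gap $g$. Let $a$ and $b$ be the unit vectors along $\varphi_i-\varphi_j$ and $\varphi_k-\varphi_l$. By (5) and (F2), the inequality $d'(k,l)\le d'(i,j)$ implies

$$\|\mathbf Gb\|\le\xi\|\mathbf Ga\|,\qquad\xi:=C\lambda/K.$$

We may assume $\xi\le1/2$. Choose a unit vector $b'\perp b$ with $a\in\operatorname{span}(b,b')$, adding a coordinate if necessary. Then $X:=\mathbf Gb$ and $Y:=\mathbf Gb'$ are independent standard Gaussian vectors, and $\|\mathbf Ga\|\le\|X\|+\|Y\|$. Thus the event implies $\|X\|\le2\xi\|Y\|$, whose probability is at most

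$$\mathbb E\exp\Big(\frac{\|Y\|^2}4-\frac{\|X\|^2}{16\xi^2}\Big)=\Big(\frac{2}{1+1/(8\xi^2)}\Big)^{(D-1)/2}\le(4\xi)^{D-1}.$$

Averaging over $\mathcal S$ proves Theorem 4.

For Corollary 10, we may assume $K>1$. Use the second part of (F2) with $\varepsilon=K^{-(D-1)}$. A uniform triplet involves an excluded pair with probability at most $2\varepsilon$. For all other triplets, the argument above applies with $\xi=C\ln(2/\varepsilon)/K$. ∎

### C. Proofs of Theorem 5 and Corollary 6

Take $t_u,\rho,\rho_0,\varphi$ as in Section B. Lipschitz constants refer to $\rho$.

**Step 1: Record distances.** For an ordering $c_1,\dots,c_N$ of the objects, put

$$m_a(u):=\min_{a'\le a}\rho(u,c_{a'}),\qquad\mathcal R(u):=\{m_a(u):a\in[N]\}.$$

Each $m_a$ is 1-Lipschitz. The number $Z$ of left-to-right minima of a uniform permutation satisfies $\mathbb E2^Z=\prod_{a=1}^N(1+1/a)=N+1$. After breaking ties among the distances from $u$, Markov's inequality gives $\Pr[|\mathcal R(u)|>3\log_2N]\le(N+1)/N^3$ for a uniform ordering. We can therefore fix an ordering with $|\mathcal R(u)|\le3\log_2N$ for all $u$.

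**Step 2: Random radii.** Choose integers $s_0,s_1$ with $2^{s_0+2}<\min_{u\ne v}\rho(u,v)$ and $2^{s_1}\ge\max\rho$. Make the following choices independently for each level $s\in[s_0,s_1]$.

Let $\psi_s(u):=\langle\mathbf g_s,\varphi_u\rangle/(3\sqrt\lambda)$, where $\mathbf g_s$ is a standard Gaussian vector conditioned on $\psi_s$ being 1-Lipschitz. The conditioning event has probability at least $1-N^2e^{-9\lambda/2}\ge1/2$. Let $U_s$ be independent and uniform on $[0,2^{s+1})$. Put

$$R_s(u):=2^s+\operatorname{dist}\big(\psi_s(u)+U_s,\ 2^{s+1}\mathbb Z\big).$$

Then $R_s$ is 1-Lipschitz, and each $R_s(u)$ is uniform on $[2^s,2^{s+1}]$. For $u\ne v$, the joint density of $(R_s(u),R_s(v))$ is at most

$$\frac{C\lambda^{3/2}}{2^s\min\{2^s,\rho(u,v)\}}.\tag{6}$$

To see this, work modulo $2^{s+1}$ and first omit the conditioning. The variable $\psi_s(u)+U_s$ is uniform and independent of $\psi_s(v)-\psi_s(u)$. This difference is Gaussian with standard deviation $\sigma\ge\rho(u,v)/(C\lambda^{3/2})$. By unimodality, its density modulo $2^{s+1}$ is at most $2^{-s-1}+1/\sigma$. Taking distances to $2^{s+1}\mathbb Z$ multiplies the bound on the joint density by 4, and the conditioning multiplies it by at most 2.

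**Step 3: The tree.** The level-$s$ *label* of $u$ is the least $a$ with $m_a(u)\le R_s(u)$. Objects with the same level-$s$ label $a$ are within $2^{s+1}$ of $c_a$, and hence within $2^{s+2}$ of each other. The function

$$b_s(u):=\min_a|R_s(u)-m_a(u)|$$

is 2-Lipschitz. If $u$ and $v$ have different level-$s$ labels, some $R_s-m_a$ is nonnegative at one of them and negative at the other. Consequently,

$$b_s(u),\,b_s(v)\le2\rho(u,v).\tag{7}$$

A level-$j$ *cluster* is a class of objects whose labels agree at all levels $s\ge j$. The clusters at level $s_0$ are singletons, and there is one cluster at level $s_1$. Join each cluster below level $s_1$ to the cluster containing it at the next level.

Let $A\ge6$ be an integer, fixed in Step 5. Call a level-$j$ cluster *exposed* if it contains an object $w$ with $b_s(w)\le2^{j+1}$ for some level $s\ge j+A$. The edge above a cluster has length 0 if the cluster is exposed, and length $\ln2$ otherwise. Finally, attach each object $u$ to its level-$s_0$ cluster by an edge of length $t_u$. This defines $T$.

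**Step 4: Distances in the tree.** Fix $u\ne v$ and the integer $i$ with $2^{i-1}<\rho(u,v)\le2^i$. Let $h$ be the level of their lowest common cluster. Since $\rho(u,v)\le2^{h+2}$, we have $h\ge i-2$.

The labels of $u$ and $v$ differ at level $h-1$. By (7), their clusters at all levels $j$ with $i\le j\le h-1-A$ are exposed. Thus each side of the path from $u$ to $v$ has at most $A$ nonzero edges above clusters of level at least $i$.

Let $X_u$ count the exposed clusters containing $u$ at levels at most $i$, and define $X_v$ likewise. Then

$$2(i-2-s_0)-X_u-X_v\ \le\ \frac{d_T(u,v)-t_u-t_v}{\ln2}\ \le\ 2(i-s_0+A).$$

Put $B:=2(A+1-s_0)\ln2$. By (5) and $2^{i-1}<\rho_0(u,v)\le2^{i+2}$,

$$0\le d(u,v)+B-d_T(u,v)\le(2A+10+X_u+X_v)\ln2.\tag{8}$$

**Step 5: The number of exposed clusters.** Suppose the level-$j$ cluster of $u$, with $j\le i$, is exposed because of level $s$. The Lipschitz property gives $b_s(u)\le2^{j+1}+2\cdot2^{j+2}<2^{j+4}$. Hence

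$$\log_2b_s(u)-4<j\le\min\{i,s-A\}.$$

Put $\mu_s:=2^{\min\{i,s-A\}+5}$. Counting these $j$ for each $s$ yields

$$2^{X_u}\le\prod_s\max\{1,\mu_s/b_s(u)\}.$$

Let $\beta:=1-1/(2\lambda)$ and

$$V_s(u):=\sum_{r\in\mathcal R(u)}\Big(\frac{\mu_s}{|R_s(u)-r|}\Big)^{\beta}\,\mathbf 1\big[|R_s(u)-r|<\mu_s\big].$$

Then $2^{\beta X_u}\le\prod_s(1+V_s(u))$, and the same holds for $v$.

Since $\mu_s\le2^{s-1}$, only records in $(2^{s-1},2^{s+2})$ contribute to $V_s(u)$. Let $n_s(u)$ be their number. Step 1 gives $\sum_sn_s(u)\le C\lambda$. We also have

$$\int_{-\mu}^{\mu}(\mu/|y|)^\beta\,dy=4\lambda\mu,\qquad\mu_s\le2^{s-A+5},\qquad\mu_s\le64\min\{2^s,\rho(u,v)\}.$$

The uniform distribution of $R_s(u)$ and the density bound (6) now give

$$\mathbb EV_s(u)\le C\lambda\,2^{-A}n_s(u),\qquad\mathbb E[V_s(u)V_s(v)]\le C\lambda^{7/2}2^{-A}n_s(u)n_s(v).$$

The levels are independent, so

$$\mathbb E\,2^{\beta(X_u+X_v)}\le\prod_s\mathbb E\big[(1+V_s(u))(1+V_s(v))\big]\le\exp\big(C\lambda^{11/2}2^{-A}\big).$$

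Choose the least $A\ge6$ for which the right side is at most $e$. This choice does not depend on $u,v$, and $4^A\le C\lambda^{11}$. By (8) and Markov's inequality,

$$\Pr[d(u,v)+B-d_T(u,v)\ge t]\le C\lambda^{11}e^{-\beta t}.\tag{9}$$

**Step 6: Removing $\beta$.** Put $t_*:=3\lambda+C_1$. If the constant $C_1$ is large, (9) and a union bound show that all errors in (8) are below $t_*$ with probability at least $1/2$. Condition on this event. The probability in (9) at most doubles, and it becomes zero for $t\ge t_*$. For $t<t_*$, we have $e^{-\beta t}\le Ce^{-t}$. This proves Theorem 5. ∎

**Proof of Corollary 6** If a comparison with gap $g$ has $d_T(k,l)\le d_T(i,j)$, then

$$d_T(k,l)\le d(i,j)+B<d(k,l)+B-g.$$

Hence some tree strictly satisfies all but a fraction $C\lambda^{11}/K^2$ of $\mathcal S$. Perturb its edge lengths to positive rationals, keeping these strict inequalities. Scale and subdivide it into an unweighted tree. By Theorem 3 of Suzuki et al. (2019), all strict comparisons of that tree can be preserved in $\mathbb H^2$. ∎

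### D. Proof of Theorem 7

We first give two geometric lemmas. Put $M:=5^D+1$.

**Lemma 15** *Let $x,y_1,\dots,y_M\in\mathbb H^D$ satisfy $d_{\mathbb H}(y_a,x)<d_{\mathbb H}(y_a,y_{a'})$ for all $a\ne a'$. Then $d_{\mathbb H}(x,y_a)>1$ for some $a$.*

**Proof** Suppose not. The hypothesis excludes $y_a=x$. Take two of the points, at distances $0<r'\le r\le1$ from $x$ and forming an angle $\vartheta$ at $x$. Their distance exceeds $r$, so the law of cosines gives

$$\cos\vartheta<\coth r\,\tanh(r'/2)\le\frac{\cosh r}{1+\cosh r}<\frac23.$$

The $M$ unit directions are thus more than $1/2$ apart. By volume, $\mathbb R^D$ contains at most $5^D$ such unit vectors. ∎

**Lemma 16** *Fix polar coordinates and $0<\eta\le2$. There is a partition of $\mathbb H^D$ into at most $(C/\eta)^{D-1}$ cells with the following property. If $x,x'$ lie in the same cell and*

$$r_{x'}\le r_x\le r_y,\qquad\|\omega_x-\omega_y\|\ge\eta,\qquad d_{\mathbb H}(x,y)>1,$$

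*then $d_{\mathbb H}(x,x')\le d_{\mathbb H}(x,y)$.*

**Proof** Let $\sinh R=2/\eta$, so that $e^R\le6/\eta$. Use a maximal $1/2$-separated set to partition the ball of radius $R$ into cells of diameter at most 1. Their number is at most

$$\frac{\int_0^{R+1/4}\sinh^{D-1}r\,dr}{\int_0^{1/4}\sinh^{D-1}r\,dr}\le D\,4^De^{(D-1)(R+1/4)}\le(C/\eta)^{D-1}.$$

The claim is immediate for these cells.

Partition the unit sphere into at most $2D(1+8/\eta)^{D-1}$ sets of diameter at most $\eta/2$, and divide the exterior of the ball by direction accordingly. In an exterior cell, write $r=r_x$ and $r'=r_{x'}\ge R$. Then

$$\cosh(r-r')\le\frac{\cosh r}{\cosh r'}\le\frac{\sinh r}{\sinh r'}\le\frac{\sinh^2r}{\sinh^2r'}\le\frac{\eta^2}4\sinh^2r.$$

By (3), $\cosh d_{\mathbb H}(x,x')\le\frac38\eta^2\sinh^2r$, whereas $\cosh d_{\mathbb H}(x,y)\ge\frac12\eta^2\sinh^2r$. ∎

**Step 1: The metric.** Assume $N\ge(C_0K)^{4q}$, where the constant $C_0$ is chosen last. By (F4), take a *base graph* on $n\in[c\sqrt N,\sqrt N]$ vertices. Put

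$$\gamma:=\tfrac14\ln n\ge1,\qquad k:=\lfloor\pi K/\gamma\rfloor+1\le5K.$$

We have

$$k\ln(80k)\le CK.\tag{10}$$

This is clear if $k=1$. Otherwise, $k\le2\pi K/\gamma$ and $\ln(80k)\le\ln N\le C\gamma$.

Subdivide each base edge into $k$ *links* of length $2\pi/(k\gamma)$, and let $V$ be the resulting vertex set. Attach $M$ leaves to each $v\in V$ by edges of a very small length $\sigma$. There are at most $3nk(M+1)\le N$ vertices, and we add unused leaves to reach $N$. No cycle is shorter than $2\pi$. Apply Lemma 14 with $t=0$ on $V$ and $t=g$ on the leaves.

**Step 2: The data.** Call $w\in V$ *far* from $v$ if their graph distance is at least $\pi$. For an oriented link $(v,u)$, the following triplets have gap $g$.

- The *main* triplets $(v;u,w)$, where $w$ is far from $v$. Their distances differ by $-2\ln\sin(\pi/(k\gamma))>2\ln K$.
- The $M^2$ *star* triplets $(a;v,a')$ and $(v;a,u)$, where $a,a'$ are distinct leaves of $v$. For the first kind, the difference is $g+2\ln(2\cos(\sigma/2))>g$. For the second, it tends to infinity as $\sigma\to0$.

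Draw independent uniform oriented links $(v,u)$ and $(w,w')$. At most $C5^{\gamma/2}$ of the $3n$ base edges come within distance $\pi$ of $v$. Hence $w$ fails to be far from $v$ with probability at most $n^{-1/2}$.

Let $\mathcal S$ represent the following distribution, whose probabilities are rational. With probability $1/2$, take $(v;u,w)$ conditioned on $w$ being far from $v$. Otherwise, take a uniform star triplet of a uniform oriented link.

Fix an embedding with loss $\mathcal L$. A small perturbation does not increase the loss, so we may assume that its points are distinct. The main triplets give

$$\Pr[d_{\mathbb H}(x_v,x_w)\le d_{\mathbb H}(x_v,x_u)]\le2\mathcal L+n^{-1/2}.\tag{11}$$

By Lemma 15, a link with $d_{\mathbb H}(x_v,x_u)\le1$ has a violated star triplet. Therefore

$$\Pr[d_{\mathbb H}(x_v,x_u)\le1]\le2M^2\mathcal L.\tag{12}$$

If $\mathcal L>1/(80kM^2)$, then $\mathcal L\ge(c/K)^q$ and we are done. We assume the opposite from now on.

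**Step 3: Links subtend a large mean angle.** Center the polar coordinates at a point minimizing the sum of distances to the embedded base vertices. A vertex at the center receives an arbitrary unit direction. First-order optimality gives $\|\sum_a\omega_a\|\le2$, where the sum is over base vertices.

By the spectral gap, the mean of $\|\omega_a-\omega_{a'}\|^2$ over base edges is at least

$$2\Big(1-\frac{2\sqrt5}6\Big)\Big(1-\frac4{n^2}\Big)\ge\frac25.$$

These norms are at most 2, so their mean is at least $1/5$. Put $\theta:=\|\omega_v-\omega_u\|$ for the random link. The triangle inequality along each base edge gives $\mathbb E\theta\ge1/(5k)$.

Call an oriented link $(v,u)$ *good* if $r_v\le r_u$ and $d_{\mathbb H}(x_v,x_u)>1$. By (12),

$$\mathbb E[\theta\,\mathbf 1_{\rm good}]\ge\frac1{10k}-4M^2\mathcal L\ge\frac1{20k}.$$

Let $p(\eta):=\Pr[\text{good and }\theta\ge\eta]$. Then $\int_{1/(40k)}^2p(\eta)\,d\eta\ge1/(40k)$. By (10), some $\eta\in(0,2]$ satisfies

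$$\eta\,p(\eta)\ge\frac1{40k\ln(80k)}\ge\frac cK.$$

**Step 4: Collisions.** Apply Lemma 16 with this $\eta$, and let $J$ be the number of cells. Consider the event that both random links are good, both have $\theta\ge\eta$, and $x_v,x_w$ lie in the same cell. By the Cauchy–Schwarz inequality, its probability is at least $p(\eta)^2/J$.

By symmetry, $r_w\le r_v$ on at least half of this event. Lemma 16 then gives $d_{\mathbb H}(x_v,x_w)\le d_{\mathbb H}(x_v,x_u)$. Taking $C\ge2$ and using (11),

$$2\mathcal L+n^{-1/2}\ \ge\ \tfrac12\,p(\eta)^2(\eta/C)^{D-1}\ \ge\ \tfrac12\big(\eta\,p(\eta)/C\big)^q\ \ge\ (c/K)^q.$$

Finally, $n^{-1/2}\le CN^{-1/4}\le C(C_0K)^{-q}$, which is at most half of the right side if $C_0$ is large. ∎

### E. Proof of Theorem 8

Put $\gamma:=\lceil\pi K\rceil\le5K$ and take the graph of (F5). Greedily remove edge-disjoint paths $u$–$v$–$w$ until only a matching remains. Let $S$ be the number of paths, and put $n:=N(D+1)$. The hypothesis gives $N^{1/\gamma}\ge(D/\varepsilon)^{1/(5c)}$. Thus $S\ge C_2n\varepsilon^{-3}$ for any prescribed constant $C_2$, provided $c$ is small.

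From each path, keep one of its two edges, independently and uniformly. Discard all other edges. Give the kept edges length $2\pi/\gamma$ and apply Lemma 14 with $t=0$.

If $vu$ is kept and $vw$ is discarded, the graph distance from $v$ to $w$ is at least $(\gamma-1)2\pi/\gamma\ge\pi$. Hence

$$d(v,w)-d(v,u)=-2\ln\sin(\pi/\gamma)>g.$$

Let $\mathcal S$ consist of these $S$ triplets.

In the hyperboloid model, $\cosh d_{\mathbb H}(x_v,x_u)-\cosh d_{\mathbb H}(x_v,x_w)$ is a quadratic polynomial in the $n$ coordinates of the embedding. These $S$ polynomials can be fixed before the random choices. By Hoeffding's inequality, a fixed sign pattern satisfies at least $(1/2+\varepsilon)S$ of the triplets with probability at most $e^{-2\varepsilon^2S}$. By (F6), the probability that some embedding does so is at most

$$(CS/n)^ne^{-2\varepsilon^2S},$$

which is less than 1 for large $C_2$. ∎

### F. Proof of Corollary 9

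The hypotheses of part 1 say that $K/\lambda\to0$ and $K/\lambda\to\infty$, respectively. Theorems 8 and 4 give the two conclusions.

In part 2, we have $\lambda=K^{o(1)}$ and $K^{4q}\le N^{2/3}$. Theorem 7 gives the lower bound. Theorem 4 and Corollary 6 give the upper bound.

For part 3, a metric has at most $N^4$ distinct comparisons. Applying Definition 3 to the list of all those with gap $g$ shows that $\Lambda<N^{-4}$ implies $\Lambda=0$. By Theorem 4, this happens when $K>C\lambda N^{4/(D-1)}$. Conversely, Theorem 7 and Theorem 8 with $\varepsilon=1/4$ give $\Lambda_{\rm tri}>0$ whenever

$$1\le K\le c\max\{N^{1/(4q)},\sqrt\lambda\}.$$

Taking logarithms completes the proof. ∎

## References

I. Abraham, Y. Bartal, T.-H. H. Chan, K. Dhamdhere, A. Gupta, J. Kleinberg, O. Neiman, and A. Slivkins. Metric embeddings with relaxed guarantees. In *FOCS*, 2005.

N. Alon, M. Bădoiu, E. D. Demaine, M. Farach-Colton, M. Hajiaghayi, and A. Sidiropoulos. Ordinal embeddings of minimum relaxation: General properties, trees, and ultrametrics. *ACM Transactions on Algorithms*, 4(4), 2008.

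D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

M. Bonk and O. Schramm. Embeddings of Gromov hyperbolic spaces. *Geometric and Functional Analysis*, 10, 2000.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2), 2005.

V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.

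J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

T. Foertsch, A. Lytchak, and V. Schroeder. Nonpositive curvature and the Ptolemy inequality. *International Mathematics Research Notices*, 2007.

A. H. Frink. Distance functions and the metrization problem. *Bulletin of the American Mathematical Society*, 43, 1937.

M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3), 1988.

J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Commentationes Mathematicae Universitatis Carolinae*, 31(3), 1990.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. In *Graph Drawing*, 2011.

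D. A. Spielman and S.-H. Teng. Spectral partitioning works: Planar graphs and finite element meshes. *Linear Algebra and its Applications*, 421, 2007.

A. Suzuki, J. Wang, F. Tian, A. Nitanda, and K. Yamanishi. Hyperbolic ordinal embedding. In *Asian Conference on Machine Learning*, 2019.

A. Suzuki, A. Nitanda, J. Wang, L. Xu, M. Cavazza, and K. Yamanishi. Generalization error bound for hyperbolic ordinal embedding. In *International Conference on Machine Learning*, 2021.

K. Verbeek and S. Suri. Metric embedding, hyperbolic space, and social networks. *Computational Geometry*, 59, 2016.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
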